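# Exact Distributed Simulation of Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed simulation, each player holds one sample from an unknown distribution and sends $\ell$ bits to a referee, who must output i.i.d. samples from that distribution. The problem is solved for finite alphabets, but for a density no finite message can describe a sample. In this paper, we present *squeezed distributed simulation* (SDS), whose output is exact for every $s$-Hölder density on $[0,1]^d$ that is bounded below. From $n$ one-bit players, it obtains with high probability of order $n^{s/(s+d)}$ samples if $s\le d$, and $n^{1-d/(2s)}$ samples if $s\ge d$. We prove that both rates are optimal and polynomially smaller than the rate of approximate simulation. We also show that the number of players needed for one exact sample has optimal tail $n^{-s/(2s+d)}$, so its mean is always infinite.

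## 1. Introduction

In distributed learning, the data often sit on many devices that can each transmit only a few bits. *Distributed simulation* (Acharya, Canonne and Tyagi, 2020) is a general way around this constraint. A referee turns the messages into i.i.d. samples from the unknown distribution, and then runs any centralized algorithm on them with its guarantees intact. For an alphabet of size $k>2^\ell$ and messages of $\ell$ bits, Acharya et al. show that one exact sample costs of order $k/2^\ell$ players on average, and that this is optimal.

What happens for continuous data? The bound $k/2^\ell$ is then void. One can simulate a histogram instead, but its bias becomes visible once enough samples are drawn. One can also estimate the density and sample from the estimate. Optimal estimation rates under communication constraints are known (Barnes, Han and Özgür, 2020; Acharya, Canonne, Singh and Tyagi, 2021), and the latter work uses distributed simulation on quantized wavelet coefficients. These methods again give samples from an approximation.

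Exact simulation from an unknown source is the subject of *Bernoulli factories* (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016), where the unknown is the bias of a coin. Li and Liu (2026) find the rate at which one experiment reproduces another when there are finitely many states. The generation of many approximate samples has been studied under privacy constraints (Cheu and Nayak, 2025; Asoodeh, 2026). To our knowledge, it has remained open whether a nonparametric density can be simulated exactly from finite messages, and how many players this takes.

In this paper, we answer both questions. SDS first simulates a kernel-smoothed version of the density. It then accepts the whole batch with a probability derived from a *uniform* bound on the smoothing error, and a rarely used second procedure supplies the missing mass. This combines the classical squeeze and acceptance-complement principles (see Devroye, 1986). Erraqabi et al. (2016) pair a kernel approximation with a uniform error margin to build rejection samplers for a density that can be evaluated. We use this device too, although our referee can evaluate neither the density nor its smoothed version.

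The matching lower bound needs a different argument from those used in estimation. Arguments that tolerate a small error in total variation also apply to approximate simulation, which turns out to be cheaper. We instead choose the alternative density *as a function of the output*, by lowering it where the output points fall. An exact protocol has to react to all these alternatives at once, and short messages limit how fast it can do so.

## 2. Setting

Let $p$ be an unknown density on $[0,1]^d$. Players $k=1,2,\dots$ hold independent samples $X_k\sim p$, and each may send one message of $\ell\ge1$ bits. We study the following question.

> How many players must the referee hear from in order to output $Y=(Y_1,\dots,Y_T)$ with law $p^{\otimes T}$?

### 2.1 Assumption on the target density

For $s>0$, let $\|f\|_{C^s}$ be the usual Hölder norm. It controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order.

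**Assumption 1.** For known $0<a<1<b$ and $L>1$, the target belongs to
$$\mathcal P=\{p\text{ a density on }[0,1]^d:\ a\le p\le b,\ \|p\|_{C^s}\le L\}.$$

The class $\mathcal P$ is compact in the sup norm. All constants $c,C,c_0,C_1,m_0,\delta_0$ below are positive and depend only on $d,s,a,b,L$. The values of $c$ and $C$ may change from line to line.

### 2.2 Assumption on the protocol

**Assumption 2.** The referee has a random seed and unlimited computation. Given the seed and the messages $Z_1,\dots,Z_{k-1}$, it either stops and outputs $Y$, or chooses a channel $W_k$ from $[0,1]^d$ to $\{0,1\}^\ell$ and receives $Z_k\sim W_k(\cdot\mid X_k)$.

This is the sequentially interactive model. Appendix C treats channels that are fixed in advance.

Let $N$ be the number of players used. A protocol is *exact* if, for every $p\in\mathcal P$, we have $N<\infty$ almost surely and $Y\sim p^{\otimes T}$. We define two complexities.

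- $n_{\rm ex}(T,\delta)$ is the least $n$ for which some exact protocol has $\mathbb P_p(N>n)\le\delta$ for all $p\in\mathcal P$.
- $n_{\rm ap}(T,\delta)$ is the least $n$ for which some protocol with $N\le n$ has output within total variation $\delta$ of $p^{\otimes T}$ for all $p\in\mathcal P$.

## 3. Algorithm and results

We begin with a kernel and three lemmas, and assemble them into SDS. We then prove that SDS is optimal. The last two subsections treat approximate simulation and protocols that are not tuned to a budget.

### 3.1 Uniform bounds for kernel smoothing

Split $[0,1]^d$ into $m$ equal cubes, called cells. Throughout, $m$ is a $d$-th power and $\varepsilon_m=m^{-s/d}$. For $x$ in a cell $A$, let $x_A\in[0,1]^d$ be its rescaled position.

Let $\varphi_0=1,\varphi_1,\dots,\varphi_R$ be an orthonormal basis of the polynomials of degree at most $\lceil s\rceil$ on $[0,1]^d$, and let $B=\max_\alpha\|\varphi_\alpha\|_\infty$. Define
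$$K_m(y,x)=m\sum_{\alpha=0}^R\varphi_\alpha(y_A)\varphi_\alpha(x_A)$$
if $x$ and $y$ lie in the same cell $A$, and $K_m(y,x)=0$ otherwise. Then $f_m(y)=\int K_m(y,x)f(x)\,dx$ is the orthogonal projection of $f$ onto piecewise polynomials.

The projection preserves Taylor polynomials, and all norms on polynomials of bounded degree are equivalent. Hence, on each cell rescaled to the unit cube,
$$\|f-f_m\|_{C^s(\text{rescaled cell})}\le C\|f\|_{C^s}\,\varepsilon_m. \tag{1}$$
In particular, for $p\in\mathcal P$ and $m\ge m_0$, the function $p_m$ is a density with $a/2\le p_m\le2b$.

For a batch $y=(y_1,\dots,y_T)$, the worst effect of smoothing is
$$\Gamma(y)=\sup_{f\in\mathcal P}\ \sum_{t=1}^T\log\frac{f_m(y_t)}{f(y_t)}.$$
This function does not depend on $p$. It is nonnegative because $1\in\mathcal P$, and measurable because the supremum can be taken over a countable dense set.

**Lemma 1** (proved in Appendix A). *Let $m\ge m_0$. Then $\Gamma\le CT\varepsilon_m$. If $s>d/2$, $p\in\mathcal P$ and $Y\sim p_m^{\otimes T}$, then also*
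$$\mathbb E\,\Gamma(Y)\le C\varepsilon_m\sqrt{mT}+CT\varepsilon_m^2.$$

The kernel takes negative values, so a sample from $p_m$ cannot be obtained by adding noise to a sample from $p$. It can still be simulated.

**Lemma 2** (proved in Appendix A). *Let $m\ge m_0$ and $\delta\le1/2$. There is an almost surely finite protocol whose output has law $p_m^{\otimes T}$ for every $p\in\mathcal P$. With probability at least $1-\delta$, it uses at most $C\big(T+mT2^{-\ell}+m\log(m/\delta)\big)$ players.*

The last tool is slow but very general.

**Lemma 3** (proved in Appendix A). *Let $(r_p)_{p\in\mathcal P}$ be bounded densities on $[0,1]^{dT}$ with a common positive lower bound. Suppose that $p\mapsto r_p$ is continuous for the sup norms. Then an almost surely finite one-bit protocol outputs a sample from $r_p$ for every $p\in\mathcal P$. Its channels depend only on the seed.*

### 3.2 Squeezed distributed simulation

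The right resolution is
$$m_{\rm ex}=\min\Big\{(T/\delta)^{d/s},\ (T/\delta^2)^{d/(2s-d)}\Big\},$$
where the second term is omitted if $s\le d/2$. Let $m$ be the smallest $d$-th power above $C_1m_{\rm ex}$, for a large constant $C_1\ge m_0$. Set
$$q_p=(1-\delta/4)\,e^{-\Gamma}\,p_m^{\otimes T},\qquad \rho_p=1-\int q_p,\qquad r_p=\frac{p^{\otimes T}-q_p}{\rho_p}.$$

**Algorithm 1: Squeezed distributed simulation (SDS)**

*Parameters:* $T$, $\delta$, $\ell$ and the class $\mathcal P$.

1. **Proposal.** Draw $Y\sim p_m^{\otimes T}$ by Lemma 2.
2. **Squeeze.** With probability $(1-\delta/4)e^{-\Gamma(Y)}$, output $Y$ and stop.
3. **Completion.** Otherwise, output a sample from $r_p$, drawn by Lemma 3 from fresh players.

### 3.3 Analysis

Our main result gives the cost of exact simulation.

**Theorem 1.** *Under Assumptions 1 and 2, for all $T,\ell\ge1$ and $0<\delta\le\delta_0$,*
$$c\,T\Big(1+\frac{m_{\rm ex}}{2^\ell}\Big)\ \le\ n_{\rm ex}(T,\delta)\ \le\ C\,T\Big(1+\frac{m_{\rm ex}}{2^\ell}\Big)+C\,m_{\rm ex}\log\frac T\delta.$$
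*SDS attains the upper bound. The two bounds match up to constants whenever $T\ge2^\ell\log(T/\delta)$.*

*Proof of the upper bound.* By the definition of $\Gamma$, we have $q_p\le(1-\delta/4)p^{\otimes T}$. Hence $\delta/4\le\rho_p\le1$, and $r_p$ is a bounded density with $r_p\ge a^T\delta/4$. The map $p\mapsto p_m$ is linear and bounded, so $p\mapsto r_p$ is continuous and Lemma 3 applies. The output has density $q_p+\rho_pr_p=p^{\otimes T}$, so SDS is exact.

Step 3 is reached with probability $\rho_p\le\delta/4+\mathbb E\Gamma(Y)$. If $m_{\rm ex}$ equals its first term, then $T\varepsilon_m\le C_1^{-s/d}\delta$. Otherwise $s>d/2$ and $\varepsilon_m\sqrt{mT}\le C_1^{1/2-s/d}\delta$, while $T\varepsilon_m^2\le(\varepsilon_m\sqrt{mT})^2$. In both cases Lemma 1 gives
$$\mathbb E\Gamma(Y)\le\delta/4 \tag{2}$$
for $C_1$ large enough. It remains to apply Lemma 2 with $\delta/2$ and to note that $\log(2m/\delta)\le C\log(T/\delta)$. ∎

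For the lower bound, fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$ and $\psi(\mathbf 1-u)=-\psi(u)$. Let $v=\int\psi^2\in(0,1]$. Let $\psi_i(x)=\psi(x_A)$ on the $i$-th cell $A$, and $\psi_i=0$ elsewhere. There is $c_0\le v/2$ such that
$$p_\theta=1+\varepsilon\sum_{i=1}^m\theta_i\psi_i\in\mathcal P\qquad\text{for all }\theta\in[-1,1]^m\text{ and }0<\varepsilon\le c_0\varepsilon_m.$$
We write $\mathbb P_\theta$ for the law under $p_\theta$, so $\mathbb P_0$ corresponds to the uniform density.

Every $\ell$-bit channel $W$ satisfies
$$\sum_z\sum_{i=1}^m\frac{\big(\int W(z|x)\psi_i(x)\,dx\big)^2}{\int W(z|x)\,dx}\le\kappa:=\min\{1,2^\ell/m\}. \tag{3}$$
This is a Fisher information bound of the type proved by Barnes et al. (2020). The $\psi_i$ are orthogonal with squared norm $v/m$, so Bessel's inequality and $W^2\le W$ bound the contribution of each $z$ by $1/m$. Also, Cauchy–Schwarz bounds each term by $\int W(z|x)\psi_i(x)^2dx$, and these integrals sum to $v\le1$.

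Let $\mathcal F_k$ be generated by the seed and the first $\min(k,N)$ messages. Define $u_k\in\mathbb R^m$ by $u_k=0$ if $k>N$, and otherwise by
$$u_{k,i}=\frac{\int W_k(Z_k|x)\psi_i(x)\,dx}{\int W_k(Z_k|x)\,dx}.$$
Write $|\cdot|$ for the Euclidean norm. By $\int\psi_i=0$ and (3),
$$\mathbb E_0[u_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E_0\big[|u_k|^2\mid\mathcal F_{k-1}\big]\le\kappa\,\mathbf 1\{N\ge k\}. \tag{4}$$
On $\mathcal F_n$, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is $\prod_{k\le n}(1+\varepsilon\langle\theta,u_k\rangle)$, and $|\langle\theta,u_k\rangle|\le1$.

**Lemma 4.** *Let $J=\min(m,T)$, let $\varepsilon\le c_0\varepsilon_m$, and suppose that $\Delta:=\varepsilon\sqrt{JT}\le v/2$. Every exact protocol satisfies, for every $n$,*
$$\frac{v\Delta}4\le\mathbb P_0(N>n)+\varepsilon\sqrt J\ \mathbb E_0\Big|\sum_{k\le n}u_k\Big|+\varepsilon^2J\sum_{k\le n}\mathbb E_0|u_k|^2.$$

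*Proof.* For a batch $y$, put
$$S_i(y)=\sum_t\psi_i(y_t),\qquad V(y)=\sum_i|S_i(y)|,\qquad\vartheta_i(y)=-\operatorname{sign}S_i(y).$$
At most $J$ of the $S_i$ are nonzero, so $|\vartheta(y)|\le\sqrt J$. We bound from both sides the quantity
$$F=\sum_{\theta\in\{-1,0,1\}^m}\mathbb P_\theta\big(N\le n,\ \vartheta(Y)=\theta\big).$$

By exactness and $1+x\le e^x$,
$$F\le\int\prod_tp_{\vartheta(y)}(y_t)\,dy\le\int e^{-\varepsilon V(y)}dy.$$
Let $y$ be uniform and put $\mu=vT/m$. Then $\mathbb ES_i^2=\mu$ and $\mathbb ES_i^4\le\mu+3\mu^2$. Hölder's inequality gives
$$\mathbb E|S_i|\ge\frac{\mu}{\sqrt{1+3\mu}}\ge\frac12\min(\mu,\sqrt\mu),$$
so $\mathbb EV\ge\frac v2\sqrt{JT}$. Moreover, $\mathbb EV^2\le J\sum_i\mathbb ES_i^2\le JT$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$F\le1-v\Delta/2+\Delta^2/2\le1-v\Delta/4.$$

On the other hand, each event in the definition of $F$ belongs to $\mathcal F_n$. Changing measure term by term gives
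$$F=\mathbb E_0\Big[\mathbf 1\{N\le n\}\prod_{k\le n}(1+x_k)\Big],\qquad x_k=\varepsilon\langle\vartheta(Y),u_k\rangle\in[-\tfrac12,\tfrac12].$$
We have
$$\prod_k(1+x_k)\ge1+\sum_k\log(1+x_k)\ge1+\sum_kx_k-\sum_kx_k^2\ge1-\varepsilon\sqrt J\,\Big|\sum_ku_k\Big|-\varepsilon^2J\sum_k|u_k|^2.$$
Taking expectations and comparing the two bounds on $F$ proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* Suppose that an exact protocol has $\mathbb P_0(N>n)\le\delta$. Let $m$ be the largest $d$-th power not exceeding $\max(1,c\,m_{\rm ex})$. Choose $\varepsilon$ so that $\Delta=8\delta/v$, which is at most $v/2$ for small $\delta_0$.

The condition $\varepsilon\le c_0\varepsilon_m$ asks that both $m^{-s/d}T$ and $m^{1/2-s/d}\sqrt T$ be at least $8\delta/(vc_0)$. For small $c$ and $\delta_0$, this follows from the definition of $m_{\rm ex}$. Here we use that both quantities are at least $1$ if $m=1$, and that the second is at least $1$ if $s\le d/2$.

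Put $x=\sqrt{n\kappa/T}$. By (4), $\mathbb E_0|\sum_{k\le n}u_k|^2=\sum_{k\le n}\mathbb E_0|u_k|^2\le n\kappa$. Lemma 4 therefore gives
$$v\Delta/4\le\delta+\Delta x+\Delta^2x^2.$$
Hence $v/8\le x+x^2$, and so $x\ge v/16$. This means that $n\ge(v/16)^2\,T\max(1,m2^{-\ell})$. ∎

### 3.4 Discussion

**Number of samples.** Fix $\ell$ and $\delta$. Theorem 1 and Theorem 2 below give the largest number of samples that $n$ players can provide, up to constants.

| | $s\le d$ | $s\ge d$ |
|---|---|---|
| exact | $n^{s/(s+d)}$ | $n^{1-d/(2s)}$ |
| approximate | $n^{2s/(2s+d)}$ | $n^{2s/(2s+d)}$ |

**The threshold $s=d$.** For $s<d$, the critical grid has more cells than there are outputs, and the alternative density can be lowered at each output separately. For $s>d$, each cell contains many outputs, and only their fluctuations can be exploited.

**No adaptation.** The lower bound uses the running time under the uniform density only. A protocol that is exact on $\mathcal P$ therefore pays for smoothness $s$ even when the true density is constant.

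### 3.5 Case of approximate simulation

To measure the price of exactness, we also determine $n_{\rm ap}$.

**Theorem 2** (proved in Appendix B). *The bounds of Theorem 1 hold for $n_{\rm ap}(T,\delta)$, with $m_{\rm ex}$ replaced by $m_{\rm ap}=(T/\delta^2)^{d/(2s)}$.*

For every $s$ and $d$, with $\ell$ and $\delta$ fixed, exactness thus costs a factor that is polynomial in $T$.

### 3.6 Extension to protocols without a budget

SDS is tuned to one value of $\delta$, and its completion step may be very long. On a finite alphabet, a single protocol has exponential tails. For densities, heavy tails are unavoidable.

**Theorem 3** (proved in Appendix B). *Let $T=1$ and $\beta=s/(2s+d)$.*

1. *There is an exact one-bit protocol with $\mathbb P_p(N>n)\le Cn^{-\beta}$ for all $n\ge1$ and $p\in\mathcal P$.*
2. *Every exact $\ell$-bit protocol has $\limsup_{n\to\infty}n^\beta\,\mathbb P_0(N\ge n)\ge c2^{-\ell}$.*

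Consequently, the moment $\mathbb E_pN^\gamma$ can be made finite throughout $\mathcal P$ if and only if $\gamma<s/(2s+d)$. In particular, $\mathbb E_0\sqrt N=\infty$ for every smoothness and every message length.

## 4. Conclusion

We showed that smooth positive densities can be simulated exactly from one-bit messages. We found the optimal number of players, with a change of regime at $s=d$, and the optimal tail exponent for a single sample.

Some questions remain. When $T<2^\ell\log(T/\delta)$, our bounds may differ by a factor of order $2^\ell\log(T/\delta)/T$. Our noninteractive protocol uses one bit per player and loses logarithmic factors. Finally, we have counted only players, and the completion step is not computationally efficient.

## Appendix A. Proofs of the lemmas

An $x$-coin is a Bernoulli variable with mean $x$, and a *sign* is a $\pm1$-valued variable. We use two published results.

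**(NP)** (Nacu and Peres, 2005, Theorem 2 and Proposition 21.) Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. An algorithm turns independent $x$-coins into an $f(x)$-coin for every $x\in I$. The number of coins used has exponential tails, uniformly in $x\in I$.

**(H)** (Huber, 2016.) For $D>1$, an algorithm turns independent $x$-coins into a $Dx$-coin whenever $Dx\le1/2$. It uses at most $19D$ coins on average.

### A.1 Proof of Lemma 1

For $f\in\mathcal P$, we have $\log(f_m/f)\le g_f:=(f_m-f)/f$. By (1) and $\|1/f\|_{C^s}\le C$, the function $g_f$ has $C^s$ norm at most $C\varepsilon_m$ on every rescaled cell. This gives the first claim.

For the second claim, we first bound the mean of $g_f$. The function $f_m-f$ is orthogonal to piecewise polynomials, and $\|p/f\|_{C^s}\le C$. So (1) gives
$$\int g_f\,p_m=\int(f_m-f)\Big(\frac pf-\Big(\frac pf\Big)_m\Big)+\int g_f\,(p_m-p)\le C\varepsilon_m^2.$$
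With independent fair signs $\sigma_t$, symmetrization now yields
$$\mathbb E\Gamma(Y)\le CT\varepsilon_m^2+2\,\mathbb E\sup_f\Big|\sum_t\sigma_tg_f(Y_t)\Big|.$$

The unit ball of $C^s([0,1]^d)$ has sup-norm entropy at most $C\eta^{-d/s}$ at scale $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). As $s>d/2$, Dudley's entropy integral converges. The expected supremum over this ball of a Rademacher sum on any $j$ fixed points is therefore at most $C\sqrt j$.

Condition on $Y$, and let $T_A$ be the number of its points in cell $A$. Taking the supremum separately in each cell bounds the last term by $C\varepsilon_m\sum_A\sqrt{T_A}\le C\varepsilon_m\sqrt{mT}$. ∎

### A.2 Proof of Lemma 2

**A mixture representation.** We quantize local coefficients at random, in the spirit of Acharya et al. (2021). A player with $X$ in cell $A$ picks $\alpha$ uniformly from $\{1,\dots,R\}$, and a sign $\zeta$ with mean $\varphi_\alpha(X_A)/B$.

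Call $\lambda=(A,\alpha)$ the player's *label*. Its probability $\pi_\lambda$ lies in $[a/(Rm),b/(Rm)]$. Put $x_\lambda=\mathbb E[\zeta\mid\lambda]$. For $y\in A$, the definition of $K_m$ gives
$$p_m(y)=\sum_{\alpha=1}^R\pi_{(A,\alpha)}\ m\big(1+RB\,x_{(A,\alpha)}\,\varphi_\alpha(y_A)\big).$$
To sample from $p_m$, it is thus enough to draw $\lambda=(A,\alpha)\sim\pi$, then a sign $\xi$ with mean $RB^2x_\lambda$, and then a point of $A$ with density $m(1+\xi\varphi_\alpha(y_A)/B)$.

Since $\int\varphi_\alpha=0$, Assumption 1 gives $|x_\lambda|\le Cm^{-\min(s,1)/d}$. For $m\ge m_0$ we therefore have $RB^2|x_\lambda|\le1/2$. By (NP), $\xi$ can be produced from $G$ signs of mean $x_\lambda$, where $\mathbb Ee^{cG}\le C$ uniformly in $\lambda$ and $p$.

**The protocol.** Let $h=\min(2^\ell-1,Rm)$.

In the first phase, the referee names a uniformly random set of $h$ labels to each player. The player reports their label if it is named, and otherwise sends a blank. A report has probability $h/(Rm)$, and a reported label has law $\pi$. This is a Bernoulli race (Dughmi et al., 2017). The phase ends when $T$ labels $\lambda_1,\dots,\lambda_T$ have been reported.

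In the second phase, the referee runs one copy of (NP) for each $t$. A label is *pending* while some copy with that label is unfinished. In each round, the referee names $h$ pending labels, or all of them if fewer remain, together with a fair sign $\sigma$. The player reports their label if it is named and $\zeta=\sigma$.

Whatever the past, each named label $\lambda$ is reported with probability $\pi_\lambda/2$. Given this report, $\sigma$ has mean $x_\lambda$. The referee feeds $\sigma$ to the first unfinished copy with label $\lambda$. The triples $(\lambda_t,G_t,\xi_t)$ are therefore i.i.d., and the output has law $p_m^{\otimes T}$.

**The cost.** Put $H=\log(m/\delta)$. The demand $G(\lambda)=\sum_tG_t\mathbf 1\{\lambda_t=\lambda\}$ satisfies $\mathbb Ee^{cG(\lambda)}\le(1+C/m)^T$. By Chernoff's bound and a union bound, with probability at least $1-\delta/2$,
$$\sum_tG_t\le C(T+H),\qquad\max_\lambda G(\lambda)\le C(T/m+H).$$

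If trials succeed with conditional probability at least $\rho$, then $j$ successes take at most $C(j+\log(1/\eta))/\rho$ trials, with probability at least $1-\eta$. We apply this fact with total failure probability $\delta/2$.

The first phase and the second-phase rounds that name $h$ labels take at most $C(T+H)m/h$ players. Every other round names all pending labels, including the last one to finish. By a union bound over labels, there are at most $Cm(T/m+H)$ such rounds. Since $m/h\le1+2m2^{-\ell}$, the claim follows. ∎

### A.3 Proof of Lemma 3

We adapt the iteration of Keane and O'Brien (1994). Divide $n$ players among the cells of a grid, and ask each whether their sample lies in the assigned cell. Let $\hat p$ be an element of $\mathcal P$ nearest to the resulting histogram in sup norm. If the grid is refined slowly enough with $n$, then $\|\hat p-p\|_\infty\to0$ in probability, uniformly over $\mathcal P$.

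Sampling from $r_{\hat p}$ produces the density $g_p=\mathbb E_p\,r_{\hat p}$. It is continuous in $p$, since $\hat p$ takes finitely many values whose probabilities are continuous in $p$. By compactness, $p\mapsto r_p$ is bounded and uniformly continuous. Hence $\sup_p\|g_p-r_p\|_\infty\to0$.

Let $\gamma>0$ be the common lower bound of the $r_p$, and choose $n$ so that this supremum is at most $\gamma/2$. Then $r'_p=2r_p-g_p\ge\gamma/2$ again satisfies the hypotheses of the lemma, and $r_p=\frac12g_p+\frac12r_p'$.

Iterating gives $r_p=\sum_{j\ge1}2^{-j}g_p^{(j)}$, because the remainder after $j$ steps has mass $2^{-j}$. Each $g^{(j)}_p$ is sampled using a fixed finite list of channels. The referee draws $j$ with probability $2^{-j}$ and samples from $g_p^{(j)}$. ∎

## Appendix B. Proofs of the extensions

### B.1 Proof of Theorem 2

**Upper bound.** By (1), $\mathrm{KL}(p\|p_m)\le\int(p-p_m)^2/p_m\le C\varepsilon_m^2$. For $m\ge Cm_{\rm ap}$, Pinsker's inequality gives $\mathrm{TV}(p^{\otimes T},p_m^{\otimes T})\le\delta/2$. Run Lemma 2 with $\delta/2$, and output an arbitrary batch if its budget is exceeded.

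**Lower bound.** Take $\varepsilon=64\delta/(v\sqrt T)$, and let $m$ be the largest $d$-th power not exceeding $\max(1,c\,m_{\rm ap})$. For small $c$ and $\delta_0$, we have $\varepsilon\le c_0\varepsilon_m$ and $\varepsilon\sqrt T\le1/2$.

Fix $\theta\in\{\pm1\}^m$ and put $g=\sum_i\theta_i\psi_i$. Under the uniform law, $g$ is symmetric with variance $v$. Thus $z=\int e^{\mathrm ig/\sqrt T}p_\theta$ has real part in $[1-\frac1{2T},1]$ and imaginary part in $[\frac{\varepsilon v}{2\sqrt T},\frac\varepsilon{\sqrt T}]$. It follows that $|z|^T\ge1/2$ and $T\arg z\in[\varepsilon v\sqrt T/4,1]$. Under $p_\theta^{\otimes T}$,
$$\mathbb E\sin\Big(T^{-1/2}\sum_tg(Y_t)\Big)=\operatorname{Im}z^T\ge\frac{\varepsilon v\sqrt T}{16}=4\delta.$$
Under $p_{-\theta}^{\otimes T}$ this expectation changes sign, so the two laws are at distance at least $4\delta$ in total variation.

Let $\mathcal Z$ consist of the seed and the messages, and let $Q_\theta$ be its law. A $\delta$-accurate protocol must have $\mathrm{TV}(Q_\theta,Q_{-\theta})\ge2\delta$. For uniform $\theta$, the average distance from $Q_\theta$ to the mixture is then at least $\delta$. Pinsker's inequality gives $I(\theta;\mathcal Z)\ge2\delta^2$.

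We bound the information one coordinate at a time, as in Acharya et al. (2023). Let $\theta^i$ be $\theta$ with its $i$-th coordinate flipped. Since the coordinates are independent,
$$I(\theta;\mathcal Z)\le\sum_iI(\theta_i;\mathcal Z\mid\theta_{-i})\le\mathbb E\sum_i\mathrm{KL}(Q_\theta\|Q_{\theta^i})\le8\varepsilon^2n\kappa.$$
The last step uses the chain rule over messages, $\mathrm{KL}\le\chi^2$, $p_{\theta^i}\ge1/2$ and (3). Therefore $n\ge cT/\kappa$. ∎

### B.2 Proof of Theorem 3

**Lower bound.** Suppose that $\mathbb P_0(N\ge k)\le Dk^{-\beta}$ for all $k\ge k_0$. Apply Lemma 4 with $T=J=1$, $\Delta=\varepsilon=c_0\varepsilon_m$ and $n=\lceil m^{(2s+d)/d}\rceil$.

Split $\sum_{k\le n}u_k$ into the blocks $2^j\le k<2^{j+1}$. By (4), conditionally on $\mathcal F_{2^j-1}$, the sum over a block has $L^2$ norm at most $\sqrt{2^j\kappa}\,\mathbf 1\{N\ge2^j\}$. Since $\beta<1/2$,
$$\mathbb E_0\Big|\sum_{k\le n}u_k\Big|\le C\sqrt\kappa\,\big(\sqrt{k_0}+Dn^{1/2-\beta}\big),\qquad\sum_{k\le n}\mathbb E_0|u_k|^2\le\kappa\big(k_0+CDn^{1-\beta}\big).$$
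Here $\kappa\le2^\ell/m$, $n^{-\beta}\le\varepsilon_m$, $n^{1/2-\beta}\le C\sqrt m$ and $n^{1-\beta}\le Cm/\varepsilon_m$. Divide the inequality of Lemma 4 by $\varepsilon$ and let $m\to\infty$. We obtain $v/4\le CD2^\ell$, which proves the second claim.

For the upper bound, we need to amplify a bias by a large factor.

**Lemma 5.** *Let $M\ge1$ be an integer. Independent signs of unknown mean $x$, with $|x|\le1/(8M)$, can be turned into a sign of mean $Mx$ using at most $CM^2$ signs on average.*

*Proof.* Sum the signs until the walk reaches $\pm M$. By the gambler's ruin formula, the sign of the endpoint has mean $u=\tanh(M\operatorname{artanh}x)$, and $|u|\le M|x|\le1/8$. The expected duration is $Mu/x\le M^2$, with value $M^2$ at $x=0$. By (NP), a constant expected number of such walks gives a sign of mean $4u$.

We have $Mx=f(u)$, where $f(u)=M\tanh(M^{-1}\operatorname{artanh}u)=\sum_{i\ge1}f_iu^i$. On the complex disc $|u|\le1/2$, this function is analytic and $|f|\le M\tan(0.55/M)<1$. Cauchy's estimate gives $|f_i|\le2^i$.

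Draw $i\ge1$ with probability $2^{-i}$. Multiply $i$ independent signs of mean $4u$ and one independent sign of mean $2^{-i}f_i$. The product has mean $\sum_i4^{-i}f_i(4u)^i=Mx$. The cost bound follows from Wald's identity. ∎

**Upper bound.** Take $m_0$ to be a large $d$-th power, and let $m_j=2^{jd}m_0$. Put $D_j=p_{m_j}-p_{m_{j-1}}$. Then $\int D_j=0$ and $\|D_j\|_\infty\le C\varepsilon_{m_j}$. The kernel $K_{m_j}-K_{m_{j-1}}$ vanishes unless its arguments share a cell of level $j-1$, and it is bounded by $B_1m_{j-1}$, where $B_1=(2^d+1)(R+1)B^2$.

Let $M_j=\lfloor c/\varepsilon_{m_j}\rfloor$, with $c$ so small that $\|D_j\|_\infty\le aB_1/(8M_j)$ for all $p\in\mathcal P$. Put $w_j=2bB_1/M_j$. For $m_0$ large enough, we have $M_j\ge1$, $m_0>2b$ and $w:=\sum_{j\ge1}w_j\le a/4$. Adding a uniform margin to each kernel term, we write
$$p=(p_{m_0}-w)+\sum_{j\ge1}(w_j+D_j).$$
The components have the known masses $1-w,w_1,w_2,\dots$. The referee picks a component with these probabilities and samples from it by rejection, with uniform proposals $y$.

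For the first component, one player gives a sign of mean $p_{m_0}(y)/B_0$, where $B_0=\max(\|K_{m_0}\|_\infty,4b)$. By (NP), such signs give a coin of mean $(p_{m_0}(y)-w)/(4b)\in[a/(16b),1/2]$. We accept $y$ when this coin equals $1$. The expected cost is constant.

For component $j\ge1$, let $A$ be the cell of level $j-1$ that contains $y$, and put $\omega=m_{j-1}\int_Ap\in[a,b]$. We proceed in three steps.

1. Each player draws a sign $\zeta$ with mean $(K_{m_j}-K_{m_{j-1}})(y,X)/(B_1m_{j-1})$. The referee names a fair sign $\sigma$ and asks whether $X\in A$ and $\zeta=\sigma$. A positive answer takes at most $2m_{j-1}/a$ players on average. Given such an answer, $\sigma$ has mean $x=D_j(y)/(B_1\omega)$.
2. Since $|x|\le1/(8M_j)$, Lemma 5 gives a sign of mean $M_jx$.
3. Applying (H) to answers to the question "is $X\in A$?" gives an independent $\omega/(2b)$-coin, at expected cost at most $Cm_j$.

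The product $\xi$ of this sign and this coin has mean $D_j(y)/w_j$. Accept $y$ with probability $(1+\xi)/2$. Each trial then succeeds with probability $1/2$, and the accepted point has density $1+D_j/w_j$. The protocol is therefore exact.

Component $j$ has expected cost at most $Cm_jM_j^2\le C2^{j(2s+d)}$, and $w_j\le C2^{-js}$. By Markov's inequality,
$$\mathbb P_p(N>n)\le\frac Cn+C\sum_{j\ge1}2^{-js}\min\Big\{1,\frac{2^{j(2s+d)}}n\Big\}\le Cn^{-s/(2s+d)}.\qquad∎$$

## Appendix C. Extension to noninteractive protocols

Suppose now that the channels may depend on the seed but not on earlier messages. All our lower bounds still apply. For one-bit messages, the upper bounds lose only logarithmic factors.

**Theorem 4.** *With such channels and $\ell=1$, exact simulation is possible with*
$$N\le C\,m_{\rm ex}\big(T+\log(1/\delta)\big)\log(T/\delta)$$
*with probability at least $1-\delta$. The same number of players, with $m_{\rm ap}$ in place of $m_{\rm ex}$, suffices for simulation within total variation $\delta$.*

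*Proof.* Choose $m$ as in the corresponding interactive protocol. Use the seed to draw $T'=\lceil C(T+\log(1/\delta))\rceil$ uniform points. Give each point $y$ its own $mH$ players, where $H=\lceil C\log(T/\delta)\rceil$.

Put $B_2=(R+1)B^2$. Each player receives a fair sign $\sigma$ and sends $Z=1$ with probability $(\sigma K_m(y,X))_+/(B_2m)$, and $Z=0$ otherwise. The variable $2B_2m\sigma Z$ has mean $p_m(y)$, is bounded by $Cm$, and has variance at most $Cm$. By Bernstein's inequality, its average $\hat p(y)$ over the group satisfies
$$\mathbb P\big(|\hat p(y)-p_m(y)|>\eta\big)\le2e^{-cH\min(\eta,\eta^2)}.$$

Keep $y$ with probability $\hat p(y)/(3b)$, clipped to $[0,1]$. Since $a/2\le p_m\le2b$, integrating the tail bound shows that $y$ is kept with probability $(1+O(e^{-cH}))\,p_m(y)/(3b)$, uniformly in $y$ and $p$. This probability is continuous in $p$, uniformly in $y$, because it involves a fixed number of players.

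For large enough constants, at least $T$ points are kept with probability at least $1-\delta/8$. On this event, the first $T$ of them have a sub-probability density $g_p\le(1+\delta/8)p_m^{\otimes T}$, which is continuous in $p$. Returning these points, or an arbitrary batch if there are too few, gives a law within total variation $\delta/4$ of $p_m^{\otimes T}$. This proves the approximate statement.

For the exact statement, use these points as the proposal in SDS, and go to the completion step if there are too few. The accepted part becomes
$$q_p=(1-\delta/4)e^{-\Gamma}g_p\le(1-\delta/8)p^{\otimes T},$$
so Lemma 3 applies to the corresponding residual. By (2), the completion step is reached with probability at most $\delta/8+\delta/4+(1+\delta/8)\delta/4\le\delta$. Its channels depend only on the seed, and we assign them to the players after the first $T'mH$. ∎
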